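# Exact, Approximable or Inapproximable: A Trichotomy for Probabilistic Neuro-Symbolic Verification from Logit Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic neuro-symbolic (NeSy) system uses neural networks to predict independent distributions over concepts, and then computes the probability that a logical formula holds. Given interval bounds on the logits, verification asks whether this probability stays above a fixed threshold $T\in(0,1)$. We classify this problem for every finite constraint language over every finite domain, using two explicit tests on the relations. For *tame* languages, polynomially many inference calls decide the problem exactly, and one call suffices if $T\ge 1/2$. For all other languages it is $\mathrm{coNP}^{\mathrm{PP}}$-complete, and coNP-complete when the formula is already compiled. The larger class of *locally tame* languages admits any fixed additive error with a constant number of inference calls. Outside this class, some constant additive error is NP-hard to achieve from the uncompiled formula. All lower bounds hold for logit intervals of any fixed positive width. As an application, at $T\ge1/2$ one circuit evaluation exactly decides whether a box of logit bounds certifies multi-digit MNIST addition.

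## 1 Introduction

Neuro-symbolic (NeSy) systems join neural perception with logical reasoning. In probabilistic systems such as DeepProbLog (Manhaeve et al., 2018), networks assign probabilities to concepts, and a reasoning layer computes the probability of a query. To certify such a system against input perturbations, one can bound the network outputs and carry these bounds through the reasoning layer.

Manginas et al. (2025) showed that a decision version of the second step is $\mathrm{NP}^{\mathrm{PP}}$-complete for arbitrary formulas, and proposed a relaxation. Their relaxation is fast but has no guarantee of tightness, while their exact baseline times out on the addition of five digits. An application, however, uses particular kinds of rules, small perturbations and a fixed threshold. For which rules is a relaxation necessary? When it is necessary, can it be made arbitrarily tight? We answer both questions for finite constraint languages and interval bounds on the logits.

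We make three contributions: (a) We prove that if each concept acts monotonically, or is determined by the other concepts up to equivalence, then one explicit point of the box decides robustness at every threshold $T\ge1/2$. Both formulas in the experiments of Manginas et al. have this form. (b) We identify the languages for which exact verification reduces to inference, and prove that all others are $\mathrm{coNP}^{\mathrm{PP}}$-complete at every fixed threshold. (c) We identify the strictly larger class of languages that admit an additive approximation scheme, and prove a constant NP-hardness gap for uncompiled formulas over all others.

## 2 Background

### 2.1 Probabilistic NeSy Systems

Let $V$ be a set of $n$ concept variables with values in a finite domain $D$ of size $q\ge2$. For each $v\in V$, a softmax layer turns positive *weights* $w_v(d)$, the exponentials of the logits, into the distribution $p_v(d)=w_v(d)/\sum_{d'}w_v(d')$. For a formula $\phi$, the system outputs the weighted model count (WMC)

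$$F(w)=F(p)=\sum_{x\models\phi}\ \prod_{v\in V}p_v(x_v).$$

A *constraint language* $\Gamma$ is a finite set of relations on $D$. We write $r$ for its maximum arity. A *$\Gamma$-formula* is a conjunction of constraints, each applying a relation of $\Gamma$ to distinct variables. To allow repeated variables, add to $\Gamma$ the finitely many relations obtained by identifying positions.

### 2.2 Knowledge Compilation

At rational weights, $F$ is computable in polynomial time with a #P oracle. Knowledge compilation (Darwiche and Marquis, 2002) instead translates $\phi$ once into a circuit, such as an ordered decision diagram, on which $F$ is evaluated in polynomial time. We call one evaluation of $F$ an *inference call*.

### 2.3 Bounds from Neural Network Verification

Methods such as interval bound propagation (Gowal et al., 2018) return an interval for every logit. We represent the result by rational bounds $0<l_v(d)\le w_v(d)\le u_v(d)$. These define a *box* $K=\prod_vK_v$, whose *width* is $\max_{v,d}\ln(u_v(d)/l_v(d))$. A distribution is *admissible* if it arises from a point of $K$. For Boolean concepts, a box amounts to a closed probability interval inside $(0,1)$ for each variable.

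We use three elementary facts.

- For $A\subseteq D$, the probability $p_v(A)$ is minimized by the *$A$-corner* of $K_v$, which takes the lower bounds on $A$ and the upper bounds elsewhere.
- As a function of one weight, $F$ is a ratio of affine functions with positive denominator, and so is monotone. Any variable can therefore be moved to a corner without increasing $F$.
- The admissible distributions of a variable form a convex set, since they are the intersection of the simplex with a convex cone.

## 3 Classifying Probabilistic NeSy Verification

### 3.1 Problem Statement

Write $F_{\min}=\min_{w\in K}F(w)$.

**Definition 1 (Robustness).** For a language $\Gamma$ and a rational $T\in(0,1)$, the problem $\mathrm{ROBUST}(\Gamma,T)$ asks, given a $\Gamma$-formula $\phi$ and a box $K$ encoded in binary, whether $F_{\min}>T$.

Fix a position of a relation. A *context* assigns values to all other positions. Its *section* is the set of values that complete it to a tuple of the relation. A section is *proper* if it is not $D$. Two contexts are *adjacent* if they differ in one entry.

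**Definition 2 (Tameness).** A language is *tame* if there is a nonempty $U\subseteq D$ such that:

1. every proper section is contained in $U$ or disjoint from $U$;
2. any two intersecting sections at the same position of the same relation are equal, or are the sets $U$ and $D$.

It is *locally tame* if the same holds with condition 2 required only for adjacent contexts.

Both properties can be read off the tables of the relations. Our main result is the following.

**Theorem 3 (Trichotomy).** *Fix a finite language $\Gamma$ and a rational $T\in(0,1)$.*

1. *If $\Gamma$ is tame, then $\mathrm{ROBUST}(\Gamma,T)$ is decidable in polynomial time with at most $(1+2^qn)^{2r/T}$ inference calls. One call suffices if $T\ge1/2$.*
2. *If $\Gamma$ is not tame, then $\mathrm{ROBUST}(\Gamma,T)$ is $\mathrm{coNP}^{\mathrm{PP}}$-complete. It is coNP-complete when an ordered decision diagram for $\phi$ is supplied.*
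3. *If $\Gamma$ is locally tame, then for each fixed $\delta>0$ one can compute in polynomial time a list of admissible distributions, one of which has $F\le F_{\min}+\delta$. The length of the list is bounded in terms of $\Gamma$ and $\delta$ alone.*
4. *If $\Gamma$ is not locally tame, then for some $\delta_0>0$ it is NP-hard, given $\phi$ and $K$, to distinguish $F_{\min}\le T-\delta_0$ from $F_{\min}\ge T+\delta_0$.*

*Parts 2 and 4 hold for boxes of width at most any fixed $\epsilon>0$, with $\delta_0$ depending on $\epsilon$.*

| Language | Examples | Exact verification | Additive approximation |
|---|---|---|---|
| Tame | $x+y=z$; parity; positive clauses | Reduces to inference | Any fixed error |
| Locally tame, not tame | The gate $z=x\wedge y$ | $\mathrm{coNP}^{\mathrm{PP}}$-complete | Any fixed error |
| Not locally tame | $x\Rightarrow y$; $x\ne y$ with $q\ge3$ | $\mathrm{coNP}^{\mathrm{PP}}$-complete | NP-hard for some fixed error |

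To check the middle row, consider the sections of the gate at $x$. The contexts $(y,z)=(0,0),(1,0),(1,1)$ give $D$, $\{0\}$ and $\{1\}$, so the gate is not tame. The first and last contexts are not adjacent, and $U=\{0\}$ witnesses local tameness.

### 3.2 Exact Verification by Inference

For an assignment $x$, let $S_v(x)$ be the set of values $d$ such that setting $x_v=d$ gives a model of $\phi$. This set does not depend on $x_v$. If $x$ violates a constraint, only a variable of that constraint can repair it. Hence, for constraints of arity at most $r$ and any distribution,

$$\sum_v\Pr[x\not\models\phi\text{ and }S_v(x)\ne\emptyset]\le r.\tag{1}$$

Call $v$ *monotone* if there is a set $U_v$ with $S_v(x)\in\{\emptyset,U_v,D\}$ for all $x$. Call it *separated* if $D$ has a partition into at least two *classes* such that every $S_v(x)$ is empty or a class. Suppose each variable is designated as one or the other, with its set or partition given. We define a *base point* $w^\circ\in K$ as follows.

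- For monotone $v$, take the $U_v$-corner.
- For separated $v$, if some class $C$ has $p_v(C)>1/2$ throughout $K_v$, take the $C$-corner.
- For any other separated $v$, take a point at which every class has probability at most $1/2$.

To find the last point, start at any corner. If a class $C$ has probability above $1/2$ there, move along the segment to the $C$-corner until its probability equals $1/2$. This requires solving one linear equation.

**Proposition 4.** *Suppose every variable of $\phi$ is monotone or separated.*

*(a) If $F(w^\circ)>1/2$, then $F_{\min}=F(w^\circ)$. No bound on arity is needed.*

*(b) If the constraints have arity at most $r$ and $F_{\min}\le T$, then $F\le T$ at some point obtained from $w^\circ$ by moving at most $2r/T$ variables to corners.*

*Proof.* For monotone $v$, the value $F$ depends on $p_v$ only through $p_v(U_v)$, and is nondecreasing in it. We may therefore shrink $K_v$ to the point $w_v^\circ$.

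For separated $v$, put $g_v(C)=\Pr[S_v(x)=C]$. Then

$$\sum_Cg_v(C)\le1,\qquad F=\sum_Cp_v(C)g_v(C),\qquad \frac{\partial F}{\partial w_v(d)}=\frac{g_v(C)-F}{\sum_{d'}w_v(d')}\quad(d\in C).\tag{2}$$

Call $v$ *exceptional* at $w$ if some class has $g_v(C)\ge F$ and $p_v(C)\le1/2$. Such a variable contributes at least $g_v(C)(1-p_v(C))\ge F/2$ to the sum in (1). So for arity $r$ and $F>0$, at most $2r/F$ variables are exceptional. If $F>1/2$, none is exceptional, whatever the arity: the inequalities $g_v(C)>1/2\ge p_v(C)$ would give

$$F\le p_v(C)g_v(C)+(1-p_v(C))(1-g_v(C))\le1/2.$$

For $s\in[0,1]$, let $K^s=w^\circ+s(K-w^\circ)$. We claim that a minimizer $w$ of $F$ on $K^s$ agrees with $w^\circ$ at every separated variable $v$ that is not exceptional.

By (2), some class $C$ has $g_v(C)\ge F$. Every such class has probability above $1/2$, so $C$ is unique. The other classes have positive probability and $g_v<F$, which forces $g_v(C)>F$. The derivatives in (2) are thus positive on $C$ and negative elsewhere, so $w_v$ is the $C$-corner of $K^s_v$. It follows that $p_v(C)>1/2$ throughout $K_v^s$, including at $w_v^\circ$. By construction, $w_v^\circ$ is then the $C$-corner of $K_v$, and hence also of $K_v^s$. This proves the claim.

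The function $m(s)=\min_{K^s}F$ is continuous, with $m(0)=F(w^\circ)$ and $m(1)=F_{\min}$. If (a) failed, some $s$ would have $1/2<m(s)<F(w^\circ)$. A minimizer on $K^s$ would have no exceptional variable, and so would equal $w^\circ$, a contradiction.

For (b), we are done if $F(w^\circ)\le T$. Otherwise choose $s$ with $m(s)=T$. A minimizer on $K^s$ differs from $w^\circ$ in at most $2r/T$ variables. Move these to corners of their original boxes without increasing $F$. ∎

*Proof of Theorem 3(1).* A tame language has two kinds of position. If $D$ is a section at a position, all sections there lie in $\{\emptyset,U,D\}$. Otherwise the distinct nonempty sections are pairwise disjoint, and each lies inside or outside $U$. In the second case, extend them to a partition of $D$ by adding singletons.

A variable that occurs only in positions of the first kind is monotone. Any other variable is separated by the common refinement of its partitions. Indeed, an intersection of its sections of the second kind is empty or a class, and intersecting this further with $U$ either preserves it or empties it.

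Now apply Proposition 4. Part (b) gives the list of points to test. If $T\ge1/2$, part (a) shows that $F_{\min}>T$ exactly when $F(w^\circ)>T$. ∎

### 3.3 Complexity of the Remaining Languages

*Proof of Theorem 3(2) and 3(4).* For membership, a counterexample to robustness is a corner with $F\le T$. It can be checked with a #P oracle, so the complement of the problem lies in $\mathrm{NP}^{\#\mathrm P}=\mathrm{NP}^{\mathrm{PP}}$. Given a decision diagram, the check takes polynomial time.

Hardness is proved in full in Appendix A. The main obstacle is the fixed threshold, because a large conjunction of ordinary gadgets has exponentially small probability. We extract from every language that is not tame a family of gadgets that hold with probability arbitrarily close to one. We then show that their first-order contributions to $F$ can encode a general model count. ∎

Part 2 also shows that the constant $1/2$ in Proposition 4(a) is sharp. Given a Boolean formula $\phi$, add a fair bit $y$ and the constraint $y=\bigoplus_vx_v$. Every variable becomes separated, and $F$ is halved. So for formulas of unbounded arity in which all variables are separated, verification takes one inference call when $T\ge1/2$, and is $\mathrm{coNP}^{\mathrm{PP}}$-hard for every fixed rational $T\in(0,1/2)$.

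### 3.4 Approximate Verification

Appendix B proves Theorem 3(3). The algorithm finds a bounded set of variables that controls almost all of the probability. It tries every corner for these variables and sets the others by a fixed rule.

Given a compiled circuit, the smallest value of $F$ on the resulting list, minus $\delta$, is a deterministic and sound lower bound within $\delta$ of $F_{\min}$. Without a circuit, sampling estimates each value on the list, which gives a randomized polynomial-time additive approximation scheme. By part 4, no other language has such a scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4 Application to Benchmarks

We now apply Proposition 4 to the two tasks studied by Manginas et al. (2025), who use $T=1/2$. The statements below are mathematical consequences, and we report no experiments.

### 4.1 Multi-Digit MNIST Addition

The query is $x_1+\dots+x_n=k$. Each digit is determined by the others, so every variable is separated into singletons. The verifier has three steps:

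1. For each image, look for a digit whose probability exceeds $1/2$ when its logit is at the lower bound and all other logits are at their upper bounds.
2. If some image has no such digit, report that the box is not robust.
3. Otherwise, evaluate the circuit once at these logits and compare the result with $T$.

Step 2 is correct because (2) then gives $F(w^\circ)\le1/2$. If the value in step 3 exceeds $1/2$, it is the exact minimum. Thus, for $T\ge1/2$, no sound method that uses only the logit box certifies more instances. Convolution computes the value with $O(n^2)$ arithmetic operations.

For comparison, the solver baseline of Manginas et al. verified no five-digit instance within 72 hours at their largest perturbation. That baseline works with intervals on the probabilities, whereas our procedure takes the bounds before the softmax.

### 4.2 Autonomous Driving

The query is

$$(\text{red light}\vee\text{car in front}\Rightarrow\text{brake})\wedge(\text{accelerate}\Leftrightarrow\neg\text{brake}).$$

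The two action variables are separated. The two perception variables are monotone with $U_v=\{0\}$. One evaluation again decides robustness over a box for $T\ge1/2$. This relies on the second constraint, since general sets of implications are hard even to verify approximately.

## 5 Related Work

The closest work is that of Manginas et al. (2025). Their hardness result concerns maximization for arbitrary formulas, with some intervals equal to $[0,1]$. Similar hardness is known for credal networks (de Campos and Cozman, 2005; Mauá et al., 2013), where reductions from PARTITION also establish hardness on simple graphs. Yang et al. (2022) give counting-based hardness results and sound bounds for pipelines that reason with Markov logic. Wijk et al. (2022) obtain sound bounds through probabilistic circuits. These works do not classify constraint languages.

Counting constraint satisfaction has a complete dichotomy (Bulatov, 2013; Dyer and Richerby, 2013), which concerns inference itself. Akmal and Williams (2021) showed that a fixed threshold can lower complexity sharply: under the uniform distribution, MAJORITY-$k$SAT is in P, and E-MAJ-$k$SAT is NP-complete for $k\ge3$. Theorem 3 shows that with weights in the input, the full $\mathrm{coNP}^{\mathrm{PP}}$ complexity of robustness is present already for binary implications.

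Several of our ingredients have precedents. Evaluating monotone queries at interval endpoints is standard (Ceylan et al., 2016). The corner in Section 4.1 is the worst-case logit vector of Gowal et al. (2018), and Rezazadeh and Gholami Davoodi (2026) optimize exactly over a box for a single softmax. Proposition 4 shows when such corners are jointly optimal for many interacting softmax layers. Inequality (1) is the usual influence bound for formulas of bounded width (O'Donnell, 2014). Appendix A uses polynomial interpolation, following Valiant (1979); Bannach et al. (2025) study the power of subtraction for restricted counting problems. The decision tree in Appendix B follows Trevisan (2004).

## 6 Conclusion

For finite constraint languages, fixed thresholds and interval bounds on the logits, two conditions on sections govern the cost of verifying the reasoning layer. Under the usual complexity assumptions, tameness characterizes when exact verification reduces to inference, and local tameness characterizes when the minimum can be approximated arbitrarily well.

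These results take the logit box as given, so any slack in the neural bounds remains. Our exact hardness proofs use weights of polynomial bit length. It remains open whether the constant gap of Theorem 3(4) persists when a compiled circuit is supplied.

## Appendix A. Hardness of Verification

### A.1 Conflicts

Say that a context *admits* the values in its section. Write $a\succ b$ if, at some position of some relation, one context admits both $a$ and $b$, and another admits $a$ but not $b$. A *conflict* is a pair $a\succ b$ for which either

- **(I)** some proper section contains both $a$ and $b$, or
- **(II)** $b\succ a$.

A *local conflict* is defined in the same way, with adjacent contexts required in each use of $\succ$.

**Lemma 5.** *A language that is not tame has a conflict. A language that is not locally tame has a local conflict.*

*Proof.* Suppose there is no conflict. Call two distinct intersecting sections at the same position a *clash*. If there is no clash, $U=D$ witnesses tameness.

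Otherwise take a clash $S,S'$ with $S\not\subseteq S'$. Any $a\in S\cap S'$ and $b\in S\setminus S'$ satisfy $a\succ b$. Since (I) fails, $S=D$. Thus every clash has the form $\{D,U\}$, and $a\succ b$ for all $a\in U$ and $b\notin U$. Since (I) fails for these pairs, every proper section lies inside or outside $U$.

If $\{D,U'\}$ is another clash, applying this to both $U$ and $U'$ shows that they are equal or disjoint. If they were disjoint, any $a\in U$ and $b\in U'$ would satisfy (II). So $U$ is unique, and it witnesses tameness. For the local statement, use only clashes between adjacent contexts. ∎

### A.2 Gadgets

Fix a conflict $(a,b)$. We temporarily allow zero weights, so that a variable can be *pinned* to a value. Every variable will have total weight at least one. Replacing the zero weights by a fixed $\xi>0$ then changes $F$ by at most $q\xi$ per variable, uniformly on the box. Each reduction leaves an explicit gap around $T$, so a $\xi$ of polynomial bit length preserves half of that gap.

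A *bit* is a variable supported on $\{a,b\}$, with $a$ read as 1 and $b$ as 0. A *monomial* is a product of bits, possibly empty.

Fix a rational $\omega>1$ with $2\ln\omega\le\epsilon$. A *switch* $z_i$ is a bit with $w(a)=1$ and $w(b)\in[1/\omega,\omega]$. Its probability $\pi_i=1/(1+w(b))$ of being 1 ranges over $[\frac12-\rho,\frac12+\rho]$, where $\rho=\frac{\omega-1}{2(\omega+1)}\in(0,\frac12)$. All other weights are fixed.

Each gadget below has its own fresh variables. Its *factor* is the probability that its constraints hold, given the bits to which it is attached.

**Monomial gadget.** Choose a relation, a position and contexts $c,c'$ witnessing $a\succ b$, with $c$ admitting $b$, at the least possible Hamming distance $h$. No other context formed by mixing the entries of $c$ and $c'$ admits $a$. Otherwise it would form a closer witnessing pair with one of them.

Let $0<\tau\le1$ and $0<t\le\tau^r$. Create a variable for each entry of the context, and pin it where $c$ and $c'$ agree. In the other $h$ entries, let it choose between the values of $c'$ and $c$ with odds $\tau,\dots,\tau,t/\tau^{h-1}$. Impose the relation, with this shared context, on a variable pinned to $a$ and on each bit of a monomial $M$. Only $c$ and $c'$ can contribute, and $c'$ contributes exactly when $M=1$. The factor is

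$$\Pr[c]\,(1+tM),\qquad\text{where }\Pr[c]\ge1-r\tau.$$

**Penalty gadget.** This attaches a small parameter $\eta>0$ to a switch $z_i$.

In case (I), use a pinned context to restrict the switch to a proper section containing $a$ and $b$. Give the switch weight $\eta$ on one value outside that section. The restriction holds with probability $1/(1+\eta\pi_i)$. Conditional on it, the switch is again a bit with mean $\pi_i$. So $F$ is multiplied by $1/(1+\eta\pi_i)$.

In case (II), use the monomial gadget for $b\succ a$ with $t=\eta/(1-\eta)$. Since $1+t(1-z_i)=(1+t)(1-\eta z_i)$, the factor is $1-\eta z_i$ times a known constant in $[1-r\tau,1]$.

**Scaling gadget.** A fresh bit, constrained by the pinned context $c'$, must equal 1. Choosing its probability multiplies $F$ by any rational in $(0,1]$.

We will multiply factors of the form $1+sf_j$ with $\sum_j\sup|f_j|\le A$ and $sA\le1$. Their product differs from $1+s\sum_jf_j$ by at most $e^{sA}-1-sA\le s^2A^2$. A penalty with $\eta=se_i$ has $f_j=-e_iz_i$ in case (II). In case (I) it has $|f_j|\le e_i$ and $|f_j+e_i\pi_i|\le se_i^2$. Suppose that $A$ allots $e_i$ to this penalty, and let $L(\pi)$ be the sum of the means of the $f_j$, with each penalty counted as $-e_i\pi_i$. Then

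$$\Big|\mathbb E\prod_j(1+sf_j)-1-sL(\pi)\Big|\le2s^2A^2.\tag{3}$$

### A.3 Encoding Polynomials at a Fixed Threshold

A *product form* is a function

$$B(\pi)=\mathbb E\Big[M_0\prod_{j=1}^m(1+t_jM_j)\Big],$$

where the $t_j$ are rational and the $M_j$ are monomials in the switches and in auxiliary independent fair bits. It is multilinear in $\pi$.

**Lemma 6.** *Let $L(\pi)=\sum_k\lambda_kB_k(\pi)-\sum_ie_i\pi_i$, with product forms $B_k$ and rationals $\lambda_k>0$, $e_i\ge0$. Let $J$, given in unary, bound the total number of terms, factors and switches. Suppose all parameters $t_j$ lie in $(0,\tau^r]$, where $\tau=(1-T)/(2rJ)$. Given rationals $\theta$ and $\gamma>0$, one can construct in polynomial time an instance of $\mathrm{ROBUST}(\Gamma,T)$ that is robust if $\min L\ge\theta+\gamma$, and is not robust if $\min L\le\theta-\gamma$.*

*Proof.* Put $A=1+2^J\sum_k\lambda_k+\sum_ie_i$. Choose a rational $s>0$ of polynomial bit length with

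$$sA\le\tau^r/2,\qquad 4sA^2\le\gamma,\qquad s|\theta|\le(1-T)/2.$$

For each term $\lambda B$, create its auxiliary bits $y$ and a *selector* bit $\sigma$ of mean $s\lambda$. Add monomial gadgets for the factors $1+t_j\sigma M_0M_j$. Averaged over $\sigma$ and $y$, their product is

$$1+s\lambda\,\mathbb E_y\Big[M_0\Big(\prod_j(1+t_jM_j)-1\Big)\Big].$$

On a fresh copy of $y$, add a gadget for $1+s\lambda M_0$, whose average is $1+s\lambda\,\mathbb E_yM_0$. Together, the coefficients of $s$ in these two expressions have mean $\lambda B(\pi)$. Also add a penalty with $\eta=se_i$ for each $e_i>0$.

There are at most $J$ gadgets, so their constants have a known product $C\ge1-Jr\tau=(1+T)/2$. By (3), $F/C$ is within $s\gamma/2$ of $1+sL$. Moreover,

$$C(1+s\theta)\ge\big((1+T)/2\big)^2\ge T.$$

We may therefore scale $F$ by $T/(C(1+s\theta))$. In the two cases of the statement, the resulting minimum is at least $T+Ts\gamma/4$ or at most $T-Ts\gamma/4$. ∎

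Lemma 6 needs positive coefficients and small positive parameters. The next lemma removes both restrictions, using a second switch $\bar z_i$ of mean $\bar\pi_i$ for each $z_i$.

**Lemma 7.** *Let $P(\pi)$ be a rational multiple of a product form with $M_0=1$ and arbitrary rational parameters. Given a rational $t^*>0$, one can compute in polynomial time an identity*

$$P(\pi)=\lambda_0+\sum_{k\ge1}\lambda_kB_k(\pi,1-\pi),$$

*where $\lambda_k>0$ for $k\ge1$, and the $B_k(\pi,\bar\pi)$ are product forms with parameters in $(0,t^*]$. The numbers of terms and factors have a polynomial bound independent of $t^*$.*

*Proof.* Replace each $t_j$ by $t^*/2+X(t_j-t^*/2)$. The result is a polynomial of degree at most $m$ in $X$, and equals $P$ at $X=1$. Choose $m+1$ distinct rationals so close to zero that all parameters lie in $(0,t^*]$. Lagrange interpolation at these points writes $P$ as a rational linear combination of $m+1$ product forms with the required parameters. All numbers have polynomial bit length.

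It remains to treat the forms with negative coefficients. For such a form, with its parameters again denoted $t_j$, we have

$$-\prod_j(1+t_jM_j)=-\prod_j(1+t_j)+\sum_jt_j(1-M_j)\prod_{i<j}(1+t_iM_i)\prod_{i>j}(1+t_i).$$

The first term on the right is a computable constant. If $M_j=\zeta_1\cdots\zeta_k$, then $1-M_j=\sum_i(1-\zeta_i)\zeta_1\cdots\zeta_{i-1}$. The remainder is therefore a positive combination of expressions

$$(1-\zeta)\,M\prod_{i<j}(1+t_iM_i),$$

where the monomial $M$ does not contain the bit $\zeta$.

Such an expression vanishes unless $\zeta=0$, so we may delete every factor whose monomial contains $\zeta$. What multiplies $1-\zeta$ is now independent of $\zeta$. If $\zeta$ is an auxiliary bit, replace $1-\zeta$ by $1/2$. If $\zeta$ is a switch $z_i$, replace $1-\zeta$ by $\bar z_i$. Both replacements preserve the expectation when $\bar\pi=1-\pi$. ∎

### A.4 Hardness for $\mathrm{coNP}^{\mathrm{PP}}$

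E-MAJSAT is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman et al., 1998). Since the Tseitin transformation preserves model counts, the following problem is $\mathrm{NP}^{\mathrm{PP}}$-hard. We are given a 3-CNF $\chi(\alpha,y)$, with $\alpha\in\{0,1\}^n$ and $y\in\{0,1\}^m$, and an integer $k$. We ask whether some $\alpha$ has $\#(\alpha)\ge k$, where $\#(\alpha)$ counts the $y$ satisfying $\chi(\alpha,y)$.

Let $\operatorname{viol}$ count violated clauses, and let $\operatorname{dist}$ be Hamming distance. Put $\nu=2^{-m-3}$ and $\kappa_\pm=(2\rho\pm1)/(4\rho)$, and define

$$P(\pi)=-\,\mathbb E_z\sum_{\alpha',y}\nu^{\operatorname{viol}(\alpha',y)}\,\kappa_+^{\,n}\,(\kappa_-/\kappa_+)^{\operatorname{dist}(\alpha',z)}.$$

Consider the corner $\pi_i=\frac12+\rho(2\alpha_i-1)$. Coordinate $i$ contributes a factor $\kappa_+$ if $z_i=\alpha'_i$, and $\kappa_-$ otherwise. This factor has mean 1 if $\alpha_i'=\alpha_i$, and mean 0 if not. Hence at this corner

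$$P(\pi)=-\sum_y\nu^{\operatorname{viol}(\alpha,y)}\in\big[-\#(\alpha)-\tfrac18,\ -\#(\alpha)\big].\tag{4}$$

Both $\operatorname{viol}$ and $\operatorname{dist}$ are sums of polynomially many monomials with coefficients $\pm1$. For any nonzero rational $X$, we have $X^{\pm M}=1+(X^{\pm1}-1)M$. Regarding $\alpha'$ and $y$ as fair bits, we see that $P$ has the form required by Lemma 7.

Apply that lemma with $t^*=\tau^r$. Here we first fix $J$, and hence $\tau$, large enough to cover its terms and factors, $n$ further terms and $2n$ switches. Put $H=1+2^J\rho^{-2}\sum_{j\ge1}\lambda_j$ and

$$L(\pi,\bar\pi)=\sum_{j\ge1}\lambda_jB_j(\pi,\bar\pi)+H\sum_{i=1}^n\Big(\pi_i\bar\pi_i-\frac{\pi_i+\bar\pi_i}2\Big).$$

This function is multilinear, so its minimum is at a corner. At a corner, the $i$th bracket equals $-\frac14-\rho^2$ if $\bar\pi_i=1-\pi_i$, and $-\frac14+\rho^2$ otherwise. The first sum lies in $[0,2^J\sum_{j\ge1}\lambda_j]$. By the choice of $H$, every minimizing corner has $\bar\pi=1-\pi$. Therefore

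$$\min L=\min P-\lambda_0-Hn(\tfrac14+\rho^2).$$

Apply Lemma 6 with $\theta=\frac12-k-\lambda_0-Hn(\frac14+\rho^2)$ and $\gamma=\frac14$. By (4), the resulting instance is robust exactly when no $\alpha$ has $\#(\alpha)\ge k$. ∎

### A.5 Hardness after Compilation

PARTITION asks whether positive integers $a_1,\dots,a_n$ admit signs $\varsigma_i\in\{\pm1\}$ with $\sum_ia_i\varsigma_i=0$. It is NP-complete (Karp, 1972). Let $W=\sum_ia_i$ and $J=2n+1$, with $\tau$ as in Lemma 6. Choose $t>0$ with $tW\le\tau^r$ and $tW^3\le\rho^2/8$. Put

$$L(\pi)=t^{-2}\prod_i(1+ta_i\pi_i)-\sum_i\Big(\frac{a_i}t+\frac{a_i(W-a_i)}2\Big)\pi_i.$$

At the corner $\pi_i=\frac12+\rho\varsigma_i$, expanding the product gives

$$L=L_0+\frac{\rho^2}2\Big(\sum_ia_i\varsigma_i\Big)^2+R,\qquad 0\le R\le tW^3,$$

where $L_0=t^{-2}-\frac14\sum_{i<j}a_ia_j-\frac{\rho^2}2\sum_ia_i^2$. Lemma 6 with $\theta=L_0+\rho^2/4$ and $\gamma=\rho^2/8$ gives an instance that is robust exactly when no partition exists.

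This instance has one selector. Once the selector is assigned, the formula splits into independent blocks of bounded size. Reading the selector first, and then each block in turn, gives an ordered decision diagram of constant width that is computable in polynomial time. ∎

### A.6 Hardness of Approximation

Suppose $\Gamma$ is not locally tame. By Lemma 5 we may use a local conflict, so $h=1$ in every monomial gadget. Its factor is then exactly

$$\frac{1+tM}{1+t}=1-s(1-M),\qquad s=\frac t{1+t},$$

for any $t>0$. Likewise, the constant in a penalty of type (II) is exactly 1.

There are rational constants $0<\alpha_0<\alpha_1\le1$ for which it is NP-hard to distinguish multigraphs with $m$ edges and a cut of size at least $\alpha_1m$ from those whose cuts all have size at most $\alpha_0m$ (Håstad, 2001). Given such a graph, let $s=\kappa/m$ for a small rational constant $\kappa\in(0,1/2]$. Create a switch for each vertex $i$, with a penalty $\eta=s\deg(i)/2$. Add a factor $1-s(1-z_iz_j)$ for each edge $ij$.

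Estimate (3), with $A=2m$, gives $|F-1-sL|\le8\kappa^2$, where

$$L(\pi)=\sum_{ij}(\pi_i\pi_j-1)-\sum_i\frac{\deg(i)}2\pi_i=\sum_{ij}(\pi_i-\tfrac12)(\pi_j-\tfrac12)-\frac{5m}4.$$

Its minimum is $\rho^2(m-2\operatorname{maxcut})-5m/4$. Put

$$F_0=1-\tfrac54\kappa+\kappa\rho^2(1-\alpha_0-\alpha_1),\qquad\Delta=\kappa\rho^2(\alpha_1-\alpha_0).$$

Choose $\kappa$ so small that $8\kappa^2\le\Delta/2$ and $F_0\ge T$. In the two cases, $F_{\min}\le F_0-\Delta/2$ or $F_{\min}\ge F_0+\Delta/2$. Now scale by $T/F_0$ and replace the zero weights. Since $F_0\le1$, this proves Theorem 3(4) with $\delta_0=T\Delta/4$. ∎

## Appendix B. The Approximation Scheme

Let $U$ witness that $\Gamma$ is locally tame. We may assume that $\delta$ is rational and less than 1. Put $\eta=\delta/(5r)$ and $\beta=\eta^2/(2q^2)$. All distributions on assignments below are product distributions.

**Lemma 8.** *If $p'_v(d)\ge(1-\eta)p_v(d)$ for all $v$ and $d$, then $F(p')\le F(p)+r\eta$.*

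*Proof.* Sample $x\sim p$. We can obtain $x'\sim p'$ by keeping each coordinate independently with probability $1-\eta$, and otherwise resampling it from a suitable distribution. If $x$ is not a model, the variables of its first violated constraint are all kept with probability at least $1-r\eta$. Thus $1-F(p')\ge(1-r\eta)(1-F(p))$. ∎

### B.1 The Algorithm

**Rare values.** Call $d$ *rare* for $v$ if $p_v(d)\le\eta/q$ throughout $K_v$. Let $N_v$ be the set of the other values, so that $p_v(N_v)\ge1-\eta$ on $K_v$.

For each $d$, take the $(D\setminus\{d\})$-corner, which maximizes $p_v(d)$. Let $\mu_v$ be the average of these $q$ distributions. For admissible $p$, define

$$\hat p_v=(1-\eta)p_v+\eta\mu_v.$$

By convexity, $\hat p$ is admissible. It satisfies $\hat p_v(d)\ge2\beta$ for $d\in N_v$.

**A decision tree.** We build a tree of partial assignments to $\prod_vN_v$. At a node, call a constraint *live* if some completion within this product violates it. Fix $m$ with $(1-\beta^r)^m\le\delta/5$, and proceed as follows.

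1. If no constraint is live, make the node an accepting leaf.
2. If a fully assigned constraint is violated, make it a rejecting leaf.
3. Otherwise choose a maximal family of live constraints whose sets of unassigned variables are disjoint. If the family has at least $m$ members, make the node a rejecting leaf. If not, branch on all its unassigned variables.

By maximality, each branching assigns a variable of every live constraint. A constraint that is not live never becomes live again. The depth is therefore at most $r$, and each branching involves fewer than $mr$ variables. So the set $Q$ of variables assigned anywhere in the tree has size bounded in terms of $\Gamma$ and $\delta$.

**The list.** Call $v\notin Q$ *split* if $N_v$ meets both $U$ and $D\setminus U$. Give each split variable its $U$-corner, and each other variable outside $Q$ its $N_v$-corner. For each choice of corners on $Q$, form the resulting distribution $p$ and output $\hat p$. The list has at most $2^{q|Q|}$ entries and is computable in polynomial time.

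### B.2 Analysis

Join two models of $\phi$ if they differ in one variable. Let $G$ be the union of the connected components that contain a point of $\prod_vN_v$ reaching an accepting leaf. We first show that $G$ carries almost all the probability of $\phi$.

**Lemma 9.** *Suppose that $p_v(N_v)\ge1-\eta$ and $p_v(d)\ge\beta$ for all $v$ and all $d\in N_v$. Then $F(p)\le p(G)+\delta/5+2r\eta$.*

*Proof.* Let $\tilde p_v$ be $p_v$ conditioned on $N_v$. At a rejecting leaf, either a constraint is already violated, or there are $m$ independent constraints that each fail under $\tilde p$ with probability at least $\beta^r$. So a sample of $\tilde p$ is a model reaching a rejecting leaf with probability at most $\delta/5$.

Sample $x\sim p$, and give each variable an independent uniform time in $[0,1]$. At its time, replace its value by a fresh sample of $\tilde p_v$ if the value is rare. The final assignment $\tilde x$ has law $\tilde p$. At time $t$, the law is the product of the distributions

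$$p_v^t=(1-t)p_v+t\tilde p_v\ge(1-\eta)\tilde p_v.$$

Condition on the time of $v$ being $t$. Its replacement turns a model into a non-model only if the old value is rare, $S_v$ is nonempty, and the new value lies outside $S_v$. The probability of this is at most

$$\eta\,\mathbb E_{p^t}\big[\mathbf 1[S_v\ne\emptyset]\,\tilde p_v(D\setminus S_v)\big]\le\frac\eta{1-\eta}\Pr_{y\sim p^t}[y\not\models\phi\text{ and }S_v(y)\ne\emptyset].$$

Integrate over $t$, sum over $v$ and apply (1). The process ever passes from a model to a non-model with probability at most $2r\eta$. If $x$ is a model, no such passage occurs, and $\tilde x$ reaches an accepting leaf, then $x\in G$. ∎

The next lemma is the only place where local tameness is used.

**Lemma 10.** *Let $v\notin Q$, and fix the distributions of all other variables. If $v$ is split, then $p(G)$ is a nondecreasing function of $p_v(U)$. Otherwise $p(G)$ depends on $p_v$ only through the probabilities of the rare values.*

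*Proof.* Consider a constraint containing $v$, and its section at the position of $v$. At a point reaching an accepting leaf, this section contains $N_v$, because the leaf leaves $v$ unassigned.

Now follow a path of models. A step that changes $v$ does not change the section. Any other step changes the context in at most one entry, and both the old and the new section contain the current value of $v$. By local tameness, they are equal or are $U$ and $D$. So at every point of $G$, the section contains $N_v$ or belongs to $\{U,D\}$.

Fix the values of all variables other than $v$, and let $S$ be the set of values of $v$ that give a point of $G$. Since $G$ is a union of components, $S$ is either empty or the intersection of these sections at a point of $G$.

If $v$ is split, a section containing $N_v$ must be $D$, by condition 1 of Definition 2. Hence $S\in\{\emptyset,U,D\}$. If $v$ is not split, each section contains $N_v$ or is disjoint from it, and the same holds for $S$. Both claims now follow from $p(G)=\mathbb E\,p_v(S)$. ∎

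*Proof of Theorem 3(3).* Let $p^*$ be the distribution of a minimizing corner. Let $p^\circ$ be the corner considered by the algorithm that agrees with it on $Q$. Write $P=\widehat{p^*}$ and $R=\widehat{p^\circ}$, so that $R$ is on the list.

Define an intermediate distribution $P'$. If $v\in Q$ or $v$ is split, let $P'_v=R_v$. For the other variables, let $P'_v$ agree with $P_v$ on the rare values, and put

$$P'_v(d)=R_v(d)\,\frac{P_v(N_v)}{R_v(N_v)}\qquad(d\in N_v).$$

This distribution has three properties.

First, it satisfies the hypotheses of Lemma 9, since $P'_v(N_v)\ge1-\eta$ and $P'_v(d)\ge(1-\eta)2\beta\ge\beta$ on $N_v$.

Second, $P'(G)\le P(G)$. To see this, change $P$ into $P'$ one variable at a time and apply Lemma 10. Nothing changes on $Q$, and for split variables $R_v(U)\le P_v(U)$ by the choice of corner.

Third, $R_v\ge(1-\eta)P'_v$ for every $v$. This needs proof only for $v\notin Q$ that is not split. On $N_v$ it follows from $R_v(N_v)\ge1-\eta$. For a rare value $d$, put $\ell=\sum_{d'\in N_v}l_v(d')$. Then

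$$p^\circ_v(d)=\frac{u_v(d)}\ell\,p_v^\circ(N_v)\ge(1-\eta)\frac{u_v(d)}\ell\ge(1-\eta)p_v^*(d),$$

and mixing both distributions with $\mu_v$ preserves this inequality.

Combining these properties with Lemmas 8 and 9 gives

$$
\begin{aligned}
F(R)&\le F(P')+r\eta\\
&\le P'(G)+\delta/5+3r\eta\\
&\le F(P)+\delta/5+3r\eta\\
&\le F(p^*)+\delta/5+4r\eta=F_{\min}+\delta.\qquad∎
\end{aligned}
$$
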